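# The Nonlinear Stability Gain of Aggregation Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much more stable an aggregation graph neural network (Agg-GNN) can be than every linear filter bank that is at least as selective. For $a$ aggregations and graphs with nonnegative weights, the largest ratio of stability constants has order $\log a$ on undirected graphs and order $\sqrt{a/\log a}$ on directed graphs. Both orders are sharp. The upper bounds hold for CNN stages of any depth and width. They give a converse to the known stability theorem: every stable Agg-GNN can be rewritten with a stable first layer, losing at most these factors. The lower bounds are attained by one layer of filters followed by max pooling. If negative weights are allowed, the ratio is exactly one. The advantage of nonlinearity is therefore unbounded, and it is due to the positivity of the edge weights.

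## I. Introduction

Graph neural networks are widely thought to offer a better trade-off between stability and selectivity than linear graph filters [1], [2]. Agg-GNNs [3] are a natural place to test this belief. In them the graph enters only through a linear diffusion stage, and all nonlinear processing happens afterwards, separately at each node.

Parada-Mayorga, Wang, Gama and Ribeiro [4] bound the effect of a graph perturbation on an Agg-GNN by restricting the first layer of filters and multiplying by the Lipschitz constants of the other layers. They conclude that the first layer governs stability, and that later layers recover the selectivity it gives up. Their condition is only sufficient, so two questions remain. Must a stable Agg-GNN have a stable first layer, possibly after rewriting? Can it be more stable than *every* filter bank that discriminates as well as it does?

Both questions concern one number, which we call the *gain*. It is the largest ratio between the stability constant of the best equally selective bank and that of the network. Our contributions are:

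**(C1)** A proof that on undirected graphs with nonnegative weights the gain has order $\log a$.

**(C2)** A proof that on directed graphs with nonnegative weights the gain has order $\sqrt{a/\log a}$.

**(C3)** The construction of networks with at most $a$ filters and max pooling that attain these orders.

Two implications follow.

**(I1)** On undirected graphs, enforcing stability through the first layer loses at most a logarithmic factor. On directed graphs it can lose a polynomial factor.

**(I2)** On signed graphs the gain is one. No stability estimate that remains valid for arbitrary symmetric matrices can therefore exhibit a gain.

Section II describes the architecture. Section III states and proves the theorems, and Section IV discusses them. Auxiliary results are proved in the Appendix.

## II. Aggregation GNNs

### A. Aggregation stage

For a shift operator $S\in\mathbb R^{N\times N}$ and a signal $x\in\mathbb R^N$, put
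$$\mathbf A(S)\{x\}=[x,Sx,\dots,S^ax].$$
Row $i$ is the *aggregation sequence* of node $i$. We regard it as a vector in $\mathbb R^{a+1}$, with coordinates indexed by $0,\dots,a$. Every such vector occurs, for example at the end of a path with $a+1$ nodes and weights $1/2$.

### B. CNN stage and filter banks

A *readout* is a Lipschitz map $F:\mathbb R^{a+1}\to\mathbb R^m$, with $m$ and the Lipschitz constant arbitrary. The CNNs of [4] are readouts. The Agg-GNN output $\Phi_F(S)\{x\}\in\mathbb R^{N\times m}$ is obtained by applying $F$ to each row of $\mathbf A(S)\{x\}$.

A *filter bank* is a linear readout $H$. Its outputs are $h_q(S)x$, where $h_q(\lambda)=\sum_kH_{qk}\lambda^k$.

**Definition 1 (Selectivity).** A bank $H$ *dominates* $F$, or is at least as selective as $F$, if
$$\|F(z)-F(z')\|\le\|Hz-Hz'\|\qquad\text{for all }z,z'\in\mathbb R^{a+1}.$$

Equivalently, $F=F_0\circ H$ with $F_0$ nonexpansive. The dominating banks are thus the possible first layers of the network when the remaining layers together are 1-Lipschitz.

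### C. Notation and conventions

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants. An operator is *positive* if it preserves nonnegative functions. For a seminorm $\rho$ and a matrix $V$ with rows $V_i$, put
$$\|V\|_\rho=\Big(\sum_i\rho(V_i)^2\Big)^{1/2}.$$
If the columns of $V$ are functions on a measure space, the sum becomes an integral.

## III. Stability Gain of Aggregation GNNs

### A. Perturbations

As in [4], edge weights are nonnegative. We normalize shifts by $\|S\|\le1$. Let $\mathcal D$ be the class of entrywise nonnegative contractions of all sizes, and let $\mathcal U$ consist of its symmetric members. These are the directed and the undirected graphs. Dropping nonnegativity gives the signed classes $\mathcal D^\pm$ and $\mathcal U^\pm$.

A perturbation of $S$ is any $\tilde S$ of the same size in the same class.

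### B. The notions of stability and gain

**Definition 2 (Stability constant).** For a class $\mathcal S$, let $C_{\mathcal S}(F)$ be the least $C$ such that
$$\|\Phi_F(S)\{x\}-\Phi_F(\tilde S)\{x\}\|_{\rm F}\le C\,\|S-\tilde S\|\,\|x\|\tag{1}$$
for all $S,\tilde S\in\mathcal S$ of equal size and all $x$.

In the model $\tilde S=S+T_0+T_1S$ of [4], this is also the best constant in front of $(\|T_0\|+\|T_1\|)\|x\|$.

**Definition 3 (Gain).** Put
$$C^{\rm lin}_{\mathcal S}(F)=\inf\{C_{\mathcal S}(H):H\text{ dominates }F\},\qquad
\Gamma_{\mathcal S}(a)=\sup_{F:\,C_{\mathcal S}(F)>0}\frac{C^{\rm lin}_{\mathcal S}(F)}{C_{\mathcal S}(F)}.$$

The bank may have any number of filters. Domination implies $C_{\mathcal S}(F)\le C^{\rm lin}_{\mathcal S}(F)$, so the gain is at least one.

### C. Gain theorems

**Theorem 1.** *For $a\ge2$,*
$$\Gamma_{\mathcal U}(a)\asymp\log a.$$

*Proof.* See Sections III-G2 and III-G3. ∎

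**Theorem 2.** *For $a\ge2$,*
$$\Gamma_{\mathcal D}(a)\asymp\sqrt{a/\log a}.$$

*Proof.* See Sections III-G4 and III-G5. ∎

Both lower bounds are attained by readouts $F(z)=\max_j|\langle g_j,z\rangle|$ with at most $a$ vectors $g_j$. Such a readout is a ReLU CNN. It convolves with each filter, keeps one sample per feature, and takes the largest absolute value.

The upper bounds give a converse to the stability theorem of [4]. We state the undirected case.

**Corollary 1.** *If $C=C_{\mathcal U}(F)>0$, then $F=F_0\circ H$ with $F_0$ nonexpansive and $C_{\mathcal U}(H)\lesssim C\log a$. Moreover,*
$$\sup_{|\lambda|\le1}\Big(\sum_qh_q'(\lambda)^2\Big)^{1/2}\lesssim C\log a.$$

*Proof.* Theorem 1 gives $H$. Lemma 3 below gives $C_{\mathcal U^\pm}(H)=C_{\mathcal U}(H)$. Apply (1) to $1\times1$ shifts. ∎

### D. Observations about the constants

Lemmas 1 and 4 below show that, for $\mathcal S\in\{\mathcal U,\mathcal D\}$,
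$$C^{\rm lin}_{\mathcal S}(F)=C^{\rm lin}_{\mathcal S^\pm}(F)=C_{\mathcal S^\pm}(F).\tag{2}$$
So the gain on signed graphs is one. It also follows that giving the bank more aggregations than the network does not help, since the last quantity in (2) is unchanged when $F$ is given extra coordinates to ignore.

The lower bounds use domination only on at most $a$ fixed pairs $(0,z_j)$. Every bank of order $a$ that is as stable as our network separates one of these pairs less well, by a factor of the order of the gain.

The theorems also hold when each node may choose its CNN from a finite family, which the bank must dominate. In the proofs, replace $\rho_F$ by its maximum over the family.

### E. Sketch of the proofs

The proofs rest on four observations.

**(O1)** Stability depends on $F$ only through a seminorm. By (2), the gain compares a maximal inequality on signed graphs with the same inequality on nonnegative graphs.

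**(O2)** Every signed contraction is the restriction of a positive contraction on Gaussian space. This mixes the nodes and costs at most $\sqrt{a/\log a}$. In the symmetric case, chains of $O(\log a)$ conditional expectations recover the nodes, and $O(\log a)$ chains cover the spectrum. Each of these two counts costs its square root.

**(O3)** For a nonnegative symmetric shift, about $\log^2a$ imaginary powers of a regularized Laplacian have small entrywise absolute values. They produce almost orthogonal copies of any pattern selected by max pooling.

**(O4)** Maximal inequalities on directed nonnegative graphs reduce to the cycle, where we prove a sharp estimate for random filters.

### F. Comparison with earlier results

The bounds of [1], [4] are upper bounds computed layer by layer. A size-independent bound that multiplies a first-layer constant by Lipschitz constants cannot be smaller than $C^{\rm lin}$. Pfrommer, Gama and Ribeiro [2] show that a nonlinearity can shrink the set of indistinguishable signals of a given bank on a given graph. Their comparison is qualitative and does not optimize over banks. An analogous advantage for transferability is conjectured in [5]. The expressive power of nodewise readouts of diffusions, without a stability constraint, is studied in [6].

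It is classical that positivity matters for maximal inequalities [7], [8]. Sharp bounds for maxima of many multipliers are proved in [9], [10] under Hörmander smoothness conditions, which our filters do not satisfy uniformly. Chaining bounds for random convolutions, with additional logarithmic factors, appear in [11].

Several ideas are borrowed. Lemma 4 is a separation argument in the manner of Pietsch [12], and Lemma 3 is second quantization [13]. The chain in Section III-G2 resembles the Feynman–Kitaev clock [14]. The use of imaginary powers goes back to Stein [15]. Section III-G4 is a Gaussian cotype estimate of a familiar kind, and Section III-G5 uses Calderón's transference argument [16]. The standard Gaussian inequalities we use can be found in [18].

### G. Proof of theorems

#### 1) Preliminaries

A readout $F$ is differentiable almost everywhere. Define the seminorm
$$\rho_F(v)=\sup_z\|DF(z)v\|,$$
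where $z$ runs over the points of differentiability. Integration along almost every segment, followed by continuity, gives
$$\|F(z)-F(z')\|\le\rho_F(z-z').\tag{3}$$
Hence $H$ dominates $F$ exactly when $\rho_F(v)\le\|Hv\|$ for all $v$. If $F$ is itself a seminorm, then $\rho_F=F$.

Let $V(S,E,x)$ be the derivative of $\mathbf A(S+tE)\{x\}$ at $t=0$. Its column $k$ is
$$\sum_{l=0}^{k-1}S^{k-1-l}ES^lx.\tag{4}$$
An *$\mathcal S$-triple* consists of $S\in\mathcal S$, a real matrix $E$ with $\|E\|\le1$, and a vector $x$ with $\|x\|\le1$. The entries of $E$ may have either sign. For the undirected classes, $E$ must be symmetric. Put
$$M_{\mathcal S}(\rho)=\sup_{\mathcal S\text{-triples}}\|V(S,E,x)\|_\rho.$$

**Lemma 1.** *For each of the four classes, $C_{\mathcal S}(F)=M_{\mathcal S}(\rho_F)$.*

**Lemma 2.** *Let $S$ be a positive contraction on $L^2$ of a countably generated finite measure space. Let $E$ be bounded and $x\in L^2$, and define $V$ by (4). Then $\|V\|_\rho\le M_{\mathcal D}(\rho)\|E\|\|x\|$. If $S$ and $E$ are self-adjoint, $M_{\mathcal D}$ may be replaced by $M_{\mathcal U}$.*

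Both lemmas are proved in the Appendix.

Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^N$. For a contraction $B$, define an operator on Gaussian $L^2$ by
$$(P_Bf)(g)=\mathbb E_{g'}f\big(B^{\mathsf T}g+(I-B^{\mathsf T}B)^{1/2}g'\big).$$
The argument of $f$ is standard Gaussian, so $P_B$ is a positive contraction. If $B$ is symmetric, that argument and $g$ form an exchangeable pair, so $P_B$ is self-adjoint. The isometry $(Wu)(g)=\langle g,u\rangle$ satisfies
$$P_BW=WB.\tag{5}$$

**Lemma 3.** *Let $\mathcal S\in\{\mathcal U,\mathcal D\}$. If $V$ comes from an $\mathcal S^\pm$-triple, then*
$$\mathbb E\,\rho(V^{\mathsf T}g)^2\le M_{\mathcal S}(\rho)^2.\tag{6}$$
*Consequently $C_{\mathcal S}(H)=C_{\mathcal S^\pm}(H)$ for every bank $H$.*

*Proof.* By (5), $V(P_S,WEW^*,Wx)=WV(S,E,x)$. Lemma 2 gives (6). For $\rho=\|H\cdot\|$, the left side of (6) equals $\|V\|_\rho^2$. The last claim now follows from Lemma 1. ∎

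**Lemma 4.** *For $\mathcal S\in\{\mathcal U,\mathcal D\}$, we have $C^{\rm lin}_{\mathcal S}(F)=C^{\rm lin}_{\mathcal S^\pm}(F)=M_{\mathcal S^\pm}(\rho_F)$.*

This lemma is also proved in the Appendix. The upper bounds thus reduce to comparing $M_{\mathcal S^\pm}(\rho)$ with $M_{\mathcal S}(\rho)$. Since the gain is at least one, the lower bounds need to be proved only for large $a$.

#### 2) Proof of Theorem 1: upper bound

Fix a seminorm $\rho$ and a $\mathcal U^\pm$-triple, with $V=V(S,E,x)$. We show that $\|V\|_\rho\lesssim M_{\mathcal U}(\rho)\log a$.

*Step 1: polynomially many nodes suffice.* Compress $S$ and $E$ to the span of the vectors $S^lx$ and $S^kES^lx$ with $0\le k,l<a$. This preserves the vectors (4). So the Gram matrix $V^{\mathsf T}V$ is realized by a triple of size at most $a^2+a$.

Apply Carathéodory's theorem for cones to $\sum_i(V_iV_i^{\mathsf T},\rho(V_i)^2)$. It gives a matrix $V'$ with at most $(a+1)^2+1$ rows, each a nonnegative multiple of a row of $V$, such that
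$$V'^{\mathsf T}V'=V^{\mathsf T}V,\qquad\|V'\|_\rho=\|V\|_\rho.$$
After padding with zeros, matrices with the same Gram matrix differ by an orthogonal map. Conjugating the compressed triple by this map realizes $V'$. We may therefore assume $N=2^L$ with $L\asymp\log a$.

*Step 2: moving the spectrum away from $\pm1$.* Let $r=a^2/(a^2+1)$. The map $t\mapsto V(tS,E,x)$ is a polynomial of degree less than $a$. Chebyshev's extremal inequality, applied to a norming functional, gives
$$\|V\|_\rho\le\cosh\big(a\operatorname{arccosh}(1+a^{-2})\big)\max_{|t|\le r}\|V(tS,E,x)\|_\rho.$$
The factor is at most $\cosh\sqrt2<3$. We may therefore assume $\|S\|\le r$.

*Step 3: grouping the eigenvectors.* Put $\beta_j=\frac15(2/3)^j$ for $j\ge0$. The intervals $[4\beta_j,6\beta_j]$ cover $(0,6/5]$. Each eigenvalue of $S$ can thus be written as
$$\lambda=\sigma(1-5\beta_j+\beta_jy),\qquad\sigma=\pm1,\quad|y|\le1,\quad j\lesssim\log a.$$
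Define $q_{-1}=0$, $q_0=1$ and $q_{t+1}=yq_t-q_{t-1}$. The quantity $q_t^2-yq_tq_{t-1}+q_{t-1}^2$ is constant and equal to one. Hence
$$\tfrac23\le q_t^2+q_{t-1}^2\le2.\tag{7}$$
If $|q_{L+1}|>2|q_L|$, the recursion gives $|q_{L+2}|\le2|q_{L+1}|$. Together with (7), this shows that for some $L'\in\{L,L+1\}$ we have $q_{L'}\ne0$ and
$$b(\lambda):=\frac{q_{L'+1}}{2q_{L'}}\in[-1,1].$$
Group an orthonormal eigenbasis of $S$ by the value of $\nu=(\sigma,j,L')$. There are $O(\log a)$ groups. Let $\Pi_\nu$ be the orthogonal projection onto the span of group $\nu$.

*Step 4: a positive operator for each group.* Fix $\nu$, and regard $\mathbb R^N$ as a coordinate subspace of $\mathbb R^{2^{L'}}$. Let $B$ be the symmetric contraction that multiplies each eigenvector of the group by its $b(\lambda)$ and vanishes on their orthogonal complement.

For $0\le t\le L'$, split $\{1,\dots,2^{L'}\}$ into dyadic blocks $I$ of length $2^t$. Let $\Omega_t$ be the disjoint union of the spaces $\mathbb R^I$, each with its standard Gaussian measure. The map
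$$(W_tu)(I,g)=\sum_{i\in I}g_iu_i$$
is an isometry into $L^2(\Omega_t)$. Writing $I',I''$ for the halves of $I$, define $K_t:L^2(\Omega_t)\to L^2(\Omega_{t+1})$ by
$$(K_tf)(I,g)=f(I',g_{I'})+f(I'',g_{I''}).$$
This operator is positive and has norm at most $\sqrt2$. Its adjoint integrates out the coordinates of the other half. Therefore
$$K_tW_t=W_{t+1},\qquad K_t^*W_{t+1}=W_t.\tag{8}$$

On $\bigoplus_{t=0}^{L'}L^2(\Omega_t)$, let $K$ send level $t$ to level $t+1$ by $K_t$ and vanish on the last level. Let $P_B$ act on the last level and vanish on the others. Set
$$\hat S_\nu=(1-5\beta_j)\,\mathrm{Id}+\beta_j(K+K^*+2P_B).$$
This operator is positive and self-adjoint. It is a contraction because $2\sqrt2+2<5$. If $\sigma=-1$, compose it with the reflection $g\mapsto-g$. The reflection commutes with it, preserves these three properties, and negates every $W_tu$.

For a basis eigenvector $u$ of the group, put $Yu=(q_tW_tu)_{t=0}^{L'}$. By (5) and (8), applying $K+K^*+2P_B$ produces the coefficient $q_{t-1}+q_{t+1}=yq_t$ at each level $t<L'$. At the last level it produces $q_{L'-1}+2b(\lambda)q_{L'}=yq_{L'}$. Thus $\hat S_\nu Yu=\lambda Yu$.

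*Step 5: comparison.* Let $\hat S=\bigoplus_\nu\hat S_\nu$ and extend $Y$ linearly. Then $\hat SY=YS$. The matrix $Y^*Y$ is diagonal in the eigenbasis, with entries $\sum_tq_t^2\asymp L$ by (7). Put
$$\hat E=YEY^*,\qquad\hat x=Y(Y^*Y)^{-1}x.$$
Then $\|\hat E\|\lesssim L$, $\|\hat x\|\lesssim L^{-1/2}$ and $Y^*\hat S^l\hat x=S^lx$. It follows from (4) that $V(\hat S,\hat E,\hat x)=YV$. Lemma 2 gives
$$\|YV\|_\rho\lesssim\sqrt L\,M_{\mathcal U}(\rho).$$

At the point $(\{i\},g)$ of level zero of group $\nu$, the value of $YV$ is $g\,(\Pi_\nu V)_i$. Keeping only these levels gives $\sum_\nu\|\Pi_\nu V\|_\rho^2\le\|YV\|_\rho^2$. By Cauchy–Schwarz,
$$\|V\|_\rho\le\sum_\nu\|\Pi_\nu V\|_\rho\lesssim\sqrt{\log a}\,\|YV\|_\rho\lesssim M_{\mathcal U}(\rho)\log a.\qquad\blacksquare$$

#### 3) Proof of Theorem 1: lower bound

By Bertrand's postulate, choose a prime $n$ with $2n^7\le a$ and $\log n\asymp\log a$. We take $n$ large. Put $d=n-1$, $r=1-1/n$, $w=n^{-3}$ and
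$$\lambda_k=(1-n^{-k/n})/r,\qquad1\le k\le d.$$
These points lie in $(0,1)$. Consecutive points are at distance at least $n^{-1}(n^{1/n}-1)\ge n^{-2}$.

*Step 1: the filters.* With $s=\lambda-\lambda_k$ and $\kappa=4/(4+w^2)$, let
$$f_k(\lambda)=\frac{w^2s}{s^2+w^2}=\frac{w^2}{4+w^2}\sum_{m\ge0}\kappa^m s\,(1-s^2/4)^m.$$
Let $p_k$ be the sum of the terms with $m<n^7$. Its degree is at most $a$.

At a symmetric contraction $S$, the derivative of $s(1-s^2/4)^m$ in a symmetric direction $E$ with $\|E\|\le1$ has norm at most $1+2m$. Since $\kappa^{n^7}\le e^{-n/5}$ and $1-\kappa\asymp n^{-6}$, summing the tail gives
$$\|Dp_k(S)[E]-Df_k(S)[E]\|\le n^{-4}.\tag{9}$$
Let $H_0$ be the bank $(p_1,\dots,p_d)$.

*Step 2: the readout.* Let $\chi_1,\dots,\chi_d$ be the multiplicative characters modulo $n$, and put
$$Q_{jk}=d^{-1/2}\big(\operatorname{Re}\chi_j(k)+\operatorname{Im}\chi_j(k)\big).$$
This is the orthogonal Hartley matrix with its columns permuted. Define
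$$F(z)=\|QH_0z\|_\infty.$$
Let $\Sigma=\operatorname{diag}(e^{2\pi\mathrm ik/n})_{k=1}^d$ and $R=Q\Sigma Q^{\mathsf T}$. We have $\operatorname{Re}\chi+\operatorname{Im}\chi=\frac{1-\mathrm i}2\chi+\frac{1+\mathrm i}2\bar\chi$. So each entry of $R^t$ is a combination of four Gauss sums, with coefficients of modulus $1/(2d)$. For $0<|t|<n$ these sums have modulus at most $\sqrt n$, and
$$|(R^t)_{jj'}|\le4n^{-1/2}.\tag{10}$$

*Step 3: dominating banks.* Let $\delta_k=(0,1,2\lambda_k,\dots,a\lambda_k^{a-1})$. This is the only row of $V(\lambda_k,1,1)$, so $\|H\delta_k\|\le C_{\mathcal U}(H)$ for every bank $H$.

We have $f_k'(\lambda_k)=1$, and $|f_k'(\lambda_l)|\le w^2n^4=n^{-2}$ for $l\ne k$. By (9), the matrix with columns $H_0\delta_k$ is within $2/n$ of the identity in operator norm. Hence the vectors $z_j=\sum_kQ_{jk}\delta_k$ satisfy $F(z_j)\ge1/2$. If $H$ dominates $F$, then
$$\frac d4\le\sum_j\|Hz_j\|^2=\sum_k\|H\delta_k\|^2\le d\,C_{\mathcal U}(H)^2.$$
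Thus $C^{\rm lin}_{\mathcal U}(F)\ge1/2$. It remains to prove $C_{\mathcal U}(F)\lesssim1/\log n$.

*Step 4: the filter derivatives are approximate eigenvectors.* Fix a $\mathcal U$-triple and put $G_k=(S-\lambda_k-\mathrm iw)^{-1}$. Since $f_k(S)=w^2\operatorname{Re}G_k$,
$$v_k:=Df_k(S)[E]x=-w^2\operatorname{Re}(G_kEG_kx).$$
Therefore $\|v_k\|\le\|wG_kx\|$ and $\|(S-\lambda_k)v_k\|\le w\|wG_kx\|$. The spacing of the $\lambda_k$ gives
$$\sum_k\|wG_kx\|^2\le\sup_\lambda\sum_k\frac{w^2}{w^2+(\lambda-\lambda_k)^2}\le1+\frac4n\le2.$$
Let $X=VH_0^{\mathsf T}$, whose columns are $Dp_k(S)[E]x$, and let $\Lambda=\operatorname{diag}(\lambda_k)$. With (9) we obtain
$$\|X\|_{\rm F}\le2,\qquad\|SX-X\Lambda\|_{\rm F}\le4n^{-3}.\tag{11}$$

*Step 5: imaginary powers.* Put
$$\psi(\lambda)=(1-r\lambda)^{-2\pi\mathrm i/\log n},\qquad U=\psi(S),\qquad T=\lfloor(\log n)^2/40\rfloor.$$
Then $U$ is unitary and $\psi(\Lambda)=\Sigma$. For $1\le t\le T$, the function $\psi^t$ is $(n\log n)$-Lipschitz on $[-1,1]$. Expanding each column of $X$ in an eigenbasis of $S$ and using (11) gives
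$$\|U^tX-X\Sigma^t\|_{\rm F}\le4n^{-2}\log n\le1/n.\tag{12}$$

Write $\tau=2\pi t/\log n\le\pi(\log n)/20$ and $(1-z)^{-\mathrm i\tau}=\sum_lc_lz^l$. For $l\ge1$, the product formula for $\sinh$ gives
$$|c_l|=\frac\tau l\prod_{m=1}^{l-1}\Big(1+\frac{\tau^2}{m^2}\Big)^{1/2}\le\frac{\tau e^{\pi\tau/2}}l\le\frac{n^{1/4}\log n}l.$$
We now use the nonnegativity of $S$. The matrix $|U^t|$ of absolute values is bounded entrywise by $\sum_l|c_l|r^lS^l$. Since $\sum_{l\ge1}r^l/l=\log n$,
$$\big\|\,|U^t|\,\big\|\le1+n^{1/4}\log^2n\le n^{1/3}.\tag{13}$$

*Step 6: averaging.* Let $Y=XQ^{\mathsf T}$, so that $\|V\|_{\rho_F}^2=\sum_i\max_j|Y_{ij}|^2$. Choose a real matrix $Z$ with at most one nonzero entry in each row such that
$$\|Z\|_{\rm F}=1,\qquad\langle Z,Y\rangle=\|V\|_{\rho_F}.$$
Call the entry in row $i$ $\zeta_i$.

The map $\mathcal T(A)=UAR^{-1}$ is unitary for the Frobenius inner product. By (10) and (13), for $1\le t\le T$,
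$$|\langle\mathcal T^tZ,Z\rangle|\le4n^{-1/2}\sum_{i,i'}|(U^t)_{ii'}||\zeta_i||\zeta_{i'}|\le4n^{-1/6}.$$
Hence $\bar Z=T^{-1}\sum_{t=1}^T\mathcal T^tZ$ satisfies $\|\bar Z\|_{\rm F}^2\le1/T+4n^{-1/6}$.

By (12), $\|\mathcal T^tY-Y\|_{\rm F}\le1/n$. Averaging the identity $\langle Z,Y\rangle=\langle\mathcal T^tZ,\mathcal T^tY\rangle$ over $t$ gives
$$\|V\|_{\rho_F}\le|\langle\bar Z,Y\rangle|+\frac1n\le2\Big(\frac1T+4n^{-1/6}\Big)^{1/2}+\frac1n\lesssim\frac1{\log n}.$$
Lemma 1 completes the proof. ∎

#### 4) Proof of Theorem 2: upper bound

Let $M=M_{\mathcal D}(\rho)>0$, and let $V$ come from a $\mathcal D^\pm$-triple. For each row choose $h_i$ with $|\langle h_i,\cdot\rangle|\le\rho$ and $\langle h_i,V_i\rangle=\rho(V_i)$. Put $u_i=Vh_i$. Then $|\langle g,u_i\rangle|\le\rho(V^{\mathsf T}g)$, so (6) gives
$$\|u_i\|\le M,\qquad\mathbb E\max_i\langle g,u_i\rangle\le M.$$

Sudakov's inequality says that an $\varepsilon$-separated subset of $\{u_i\}$ of size $k$ satisfies $\varepsilon\sqrt{\log k}\lesssim M$. So for some $\varepsilon\asymp M/\sqrt{\log a}$, at most $\sqrt a$ of the $u_i$ form an $\varepsilon$-net of all of them.

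Let $\Pi$ project onto the span of this net. Let $\Pi'$ project onto its orthogonal complement within the column space of $V$, which has dimension at most $a$. Then
$$\rho(V_i)=\langle u_i,e_i\rangle\le M\|\Pi e_i\|+\varepsilon\|\Pi'e_i\|.$$
Taking the $\ell^2$ norm over $i$ gives
$$\|V\|_\rho\le Ma^{1/4}+\varepsilon\sqrt a\lesssim M\sqrt{a/\log a}.\qquad\blacksquare$$

#### 5) Proof of Theorem 2: lower bound

For a complex array $c=(c_{jk})$, with $1\le j\le n$ and $k\in\mathbb Z_n$, define the norm
$$\|c\|_*=\sup_{\xi\in\mathbb C^{\mathbb Z_n},\ \|\xi\|\le1}\Big(\sum_{s\in\mathbb Z_n}\max_j\Big|\sum_kc_{jk}\xi_{s+k}\Big|^2\Big)^{1/2}.$$

**Lemma 5.** *Let $n\ge81$. If all real and imaginary parts of the $c_{jk}$ are independent standard Gaussians, then $\mathbb E\|c\|_*\lesssim\sqrt{n\log n}$.*

The proof is in the Appendix. We take $n=2a$.

*Step 1: transference.* Let $c$ be real and supported on $0\le k<a$. We claim that for $S\in\mathcal D$ and every $y$,
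$$\Big\|\max_j\Big|\sum_kc_{jk}S^ky\Big|\,\Big\|\le\sqrt2\,\|c\|_*\|y\|,\tag{14}$$
where the maximum is taken at each node.

We use the dilation theorem of Akcoglu and Sucheston [17]. For a positive contraction $S$ of an $L^2$ space, it provides a positive isometry $U$ of another $L^2$ space and positive contractions $J_1,J_2$ such that $S^k=J_2U^kJ_1$ for all $k\ge0$.

A positive isometry of $L^2$ preserves disjointness of nonnegative functions. It therefore commutes with absolute values and finite maxima. Put $f=J_1y$ and $\mu=\max_j|\sum_kc_{jk}U^kf|$. By positivity of $J_2$, the left side of (14) is at most $\|\mu\|$.

Apply the definition of $\|c\|_*$ pointwise to the sequence $(U^sf)_{0\le s<2a}$. No index wraps around when $s,k<a$, so
$$a\|\mu\|^2=\sum_{s<a}\|U^s\mu\|^2=\int\sum_{s<a}\max_j\Big|\sum_kc_{jk}U^{s+k}f\Big|^2\le2a\,\|c\|_*^2\|f\|^2.$$
This proves (14).

*Step 2: the network.* Let $g_j=(0,g_{j1},\dots,g_{ja})$ for $1\le j\le a$, with independent real standard Gaussians $g_{jk}$. Define
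$$F(z)=\max_j|\langle g_j,z\rangle|.$$
For a $\mathcal D$-triple put $y_l=ES^lx$, so that $\|y_l\|\le1$. By (4),
$$Vg_j=\sum_{l=0}^{a-1}\ \sum_{k=0}^{a-1-l}g_{j,k+l+1}S^ky_l.$$
Let $c^{(l)}$ be the array of coefficients in the inner sum, padded with zeros. Lemma 1 and (14) give $C_{\mathcal D}(F)\le\sqrt2\sum_l\|c^{(l)}\|_*$.

Each $c^{(l)}$ is distributed as a conditional expectation of the array in Lemma 5. By Jensen's and Markov's inequalities, with probability at least $1/2$,
$$C_{\mathcal D}(F)\lesssim a^{3/2}\sqrt{\log a}.\tag{15}$$

*Step 3: dominating banks.* Let $S=E$ be the cyclic shift on $a$ nodes, and let $x$ be a coordinate vector. The columns of $V$ are the orthogonal vectors $kS^kx$. Hence every bank satisfies
$$C_{\mathcal D}(H)\ge\|H\Delta\|_{\rm F},\qquad\Delta=\operatorname{diag}(0,1,\dots,a).$$
Put $z_j=\Delta g_j$, and let $G$ be the matrix with columns $g_j$. With probability tending to one,
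$$\|G\|\le3\sqrt a,\qquad F(z_j)\ge\sum_kkg_{jk}^2\ge a^2/4\quad\text{for all }j.$$
The first bound is the standard estimate for Gaussian matrices. The second follows from Bernstein's inequality and a union bound.

Fix a realization satisfying these bounds and (15). If $H$ dominates $F$, then
$$\frac{a^5}{16}\le\sum_j\|Hz_j\|^2=\|H\Delta G\|_{\rm F}^2\le9a\,C_{\mathcal D}(H)^2.$$
Thus $C^{\rm lin}_{\mathcal D}(F)\ge a^2/12$. Dividing by (15) proves the lower bound. ∎

## IV. Discussion and Conclusions

The most that a CNN stage can add to the stability–selectivity trade-off depends on the class of graphs.

| Graphs | Order of the gain |
|---|---|
| Signed, directed or undirected | exactly $1$ |
| Nonnegative and undirected | $\log a$ |
| Nonnegative and directed | $\sqrt{a/\log a}$ |

This makes the two conclusions of [4] quantitative. On undirected graphs, a suitably rewritten first layer determines stability up to a logarithm. Later layers can also achieve what no first-layer bound certifies. On signed graphs, a perturbation can be arranged so that each node receives its error in a single pooled feature. In our examples nonnegative weights prevent this, and max pooling discards most of the error.

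The theorems concern the worst case over graphs of all sizes, with perturbations measured in operator norm. The undirected example needs a very large $a$, and we have not optimized constants. We do not know whether training finds readouts with a large gain. Selection GNNs, in which the graph enters every layer, are not covered.

## Appendix: Auxiliary Results

### A. Proof of Lemma 1

The matrices of a given size in each class form a convex set. Using (3) and integrating $V$ along the segment from $S$ to $\tilde S$ gives $C_{\mathcal S}(F)\le M_{\mathcal S}(\rho_F)$.

For the converse, fix a triple of size $N$. By continuity we may assume $\|S\|<1$. Fix points of differentiability $z_1,\dots,z_N$ of $F$.

Form a graph $S_\varepsilon$ from two disjoint copies of $S$. To each node of the first copy, attach an undirected path with $a$ new nodes and weights $\varepsilon>0$. For small $\varepsilon$ we have $\|S_\varepsilon\|<1$. Let $x'$ equal $x$ on the second copy and zero elsewhere. Let $E'$ act as $\left(\begin{smallmatrix}0&E\\E&0\end{smallmatrix}\right)$ on the two copies and as zero on the paths.

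Consider signals $y$ supported on the first copy and its paths. Write $y_{i,k}$ for the value at depth $k$ below node $i$, with depth zero being $i$ itself. For $0\le k\le a$, the entry $[S_\varepsilon^ky]_i$ is $\varepsilon^ky_{i,k}$ plus a combination of values at smaller depths. So the map from $y$ to the aggregation sequences of the first copy is invertible.

This map remains invertible, with bounded inverse, for $S_{\varepsilon,R}=S_\varepsilon+R^{-2}\mathbf 1\mathbf 1^{\mathsf T}$ as $R\to\infty$. The signal $Rx'$ contributes only $O(1/R)$ to these sequences. Hence there are signals $y_R$, bounded as $R\to\infty$, such that $Rx'+y_R$ has aggregation sequence exactly $z_i$ at node $i$ of the first copy.

For large $R$ and small $|t|$, the matrix $S_{\varepsilon,R}+tE'$ lies in $\mathcal S$. For the nonnegative classes this holds because all entries of $S_{\varepsilon,R}$ are strictly positive. Divide (1) by $|t|$, keep the rows of the first copy, and let $t\to0$:
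$$\sum_{i=1}^N\|DF(z_i)V_i(S_{\varepsilon,R},E',Rx'+y_R)\|^2\le C_{\mathcal S}(F)^2\|Rx'+y_R\|^2.$$
Divide by $R^2$, let $R\to\infty$, and then let $\varepsilon\to0$. By (4), the result is
$$\sum_i\|DF(z_i)V_i(S,E,x)\|^2\le C_{\mathcal S}(F)^2.$$
Take the supremum over each $z_i$ separately. ∎

### B. Proof of Lemma 2

Let $\mathbb E_m$ be the conditional expectations for an increasing sequence of finite partitions that generates the $\sigma$-algebra. In the orthonormal basis of normalized indicators of non-null cells, $\mathbb E_mS\mathbb E_m$ is a nonnegative contraction. Compression preserves self-adjointness.

By homogeneity of $\rho$, the matrix and integral versions of $\|\cdot\|_\rho$ agree in this basis. The bound therefore holds for $(\mathbb E_mS\mathbb E_m,\mathbb E_mE\mathbb E_m,\mathbb E_mx)$. Since $\mathbb E_m$ converges strongly to the identity, the columns (4) converge in $L^2$. ∎

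### C. Proof of Lemma 4

The first equality follows from Lemma 3. Put $\rho=\rho_F$ and $M=M_{\mathcal S^\pm}(\rho)$. By Lemma 1, every dominating bank has $C_{\mathcal S^\pm}(H)\ge M$. For the reverse inequality we may assume $\rho\ne0$.

For a positive semidefinite matrix $Q$, define
$$\phi(Q)=\sup\{\|V\|_\rho^2:V^{\mathsf T}V=Q\},$$
allowing any number of rows. This function is homogeneous, and stacking matrices shows that it is superadditive. Hence it is concave.

After padding with zero rows, the admissible $V$ are the matrices $OQ^{1/2}$ with $O^{\mathsf T}O=I$. Thus $\sqrt\phi$ is a Lipschitz function of $Q^{1/2}$, and $\phi$ is continuous.

Let $\mathcal Q$ be the closure of the set of Gram matrices $V^{\mathsf T}V$ of $\mathcal S^\pm$-triples. It is compact and contains zero. It is convex, as direct sums with signals $\sqrt\theta\,x_1\oplus\sqrt{1-\theta}\,x_2$ show. Signed triples can be padded with zeros and conjugated by orthogonal matrices, so $\phi\le M^2$ on $\mathcal Q$.

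Fix $t>M^2$. The set $\mathcal Q'=\{Q\succeq0:\phi(Q)\ge t\}$ is nonempty, closed, convex and disjoint from $\mathcal Q$. Separate the two sets strictly. Since $0\in\mathcal Q$, rescaling gives a symmetric $B$ with
$$\operatorname{tr}(BQ)\le t\ \text{ on }\mathcal Q,\qquad\operatorname{tr}(BQ)\ge t\ \text{ on }\mathcal Q'.$$
If $\rho(v)>0$, then $t\,vv^{\mathsf T}/\rho(v)^2\in\mathcal Q'$, so $v^{\mathsf T}Bv\ge\rho(v)^2$. Such $v$ are dense, so this holds for all $v$. Therefore $H=B^{1/2}$ exists and dominates $F$. By Lemma 1,
$$C_{\mathcal S^\pm}(H)^2=\max_{Q\in\mathcal Q}\operatorname{tr}(BQ)\le t.$$
Let $t$ decrease to $M^2$. ∎

### D. Proof of Lemma 5

Let $\omega=e^{2\pi\mathrm i/n}$. Applying the unitary Fourier transform gives $\|c\|_*=\sup_{\|u\|\le1}\|Z(\gamma,u)\|_\diamond$, where
$$Z(\gamma,u)_{js}=\sum_{\theta\in\mathbb Z_n}\gamma_{j\theta}u_\theta\omega^{s\theta},\qquad\|Z\|_\diamond^2=\sum_s\max_j|Z_{js}|^2,$$
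and $\gamma$ has the same distribution as $c$. We split $Z(\gamma,u)$ into a matrix with small entries and a matrix with small Frobenius norm.

*The net.* Let $\mathcal N$ be the set of vectors in the unit ball whose real and imaginary parts are multiples of $1/(4n)$. Rounding toward zero shows that $\mathcal N$ is a $\frac12$-net. Up to a factor of two, it suffices to consider $u\in\mathcal N$.

Order the coordinates of $u$ by decreasing modulus. Split them into consecutive blocks $B_0,B_1,\dots$ of sizes $1,2,4,\dots$, the last possibly incomplete. There are at most $1+\log_2n$ blocks. Comparing each block with the preceding one gives
$$\sum_l2^l\max_{\theta\in B_l}|u_\theta|^2\le3.\tag{16}$$
The *prefix of level $l$* is the ordered list of pairs $(\theta,u_\theta)$ in $B_0,\dots,B_l$. Each pair has at most $n(8n+1)^2\le n^4$ possible values. So there are at most $n^{8\cdot2^l}$ prefixes of level $l$.

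*The construction.* Put $\tau=\sqrt{\log n}$ and
$$\Psi(Z)=\sum_{j,s}\ \sum_{\zeta\in\{\pm1,\pm\mathrm i\}}\exp\big(\tau\operatorname{Re}(\zeta Z_{js})\big).$$
For each prefix $\pi$ we define a random matrix $Y_\pi$ that depends only on the columns of $\gamma$ listed in $\pi$. Start with $Y_\emptyset=0$.

Suppose $\pi$ extends $\pi'$ by a block $B$ with values $u_B$. Consider the closed convex set
$$A_\pi=\Big\{\eta\in\mathbb C^{n\times B}:\Psi\big(Y_{\pi'}+Z(\eta,u_B)\big)\le2e^{\tau^2\|u_B\|^2/2}\,\Psi(Y_{\pi'})\Big\}.$$
For Gaussian $\eta$, the expectation of the left side is half the right side. By Markov's inequality, $A_\pi$ has Gaussian measure at least $1/2$. Let $\eta_\pi$ be the point of $A_\pi$ nearest to the block of columns $\gamma_B$, and set
$$Y_\pi=Y_{\pi'}+Z(\eta_\pi,u_B).$$

The block $\gamma_B$ is independent of $A_\pi$. Gaussian isoperimetry therefore gives
$$\mathbb P\big(\|\gamma_B-\eta_\pi\|_{\rm F}>t\big)\le e^{-t^2/2}.$$
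By a union bound, outside an event of probability at most $\sum_ln^{-2\cdot2^l}\le2n^{-2}$, every prefix of every level $l$ satisfies
$$\|\gamma_B-\eta_\pi\|_{\rm F}^2\le20\cdot2^l\log n.\tag{17}$$

*The estimate.* Assume (17). Fix $u\in\mathcal N$, and let $Y$ be the matrix of its full prefix. By construction,
$$\Psi(Y)\le4n^2\cdot2n\cdot e^{\tau^2/2}=8n^{7/2}.$$
Hence $\max_{j,s}|Y_{js}|\lesssim\sqrt{\log n}$.

The corrections from different blocks occupy disjoint frequencies, so they are orthogonal. Parseval's identity, (16) and (17) give
$$\|Z(\gamma,u)-Y\|_{\rm F}^2\le n\sum_l\max_{\theta\in B_l}|u_\theta|^2\cdot20\cdot2^l\log n\le60\,n\log n.$$
Consequently
$$\|Z(\gamma,u)\|_\diamond\le\sqrt n\max_{j,s}|Y_{js}|+\|Z(\gamma,u)-Y\|_{\rm F}\lesssim\sqrt{n\log n}.$$

Finally, $\|c\|_*\le\sqrt n\,\|\gamma\|_{\rm F}$ always holds. By Cauchy–Schwarz, the exceptional event contributes at most $2\sqrt n$ to the expectation. ∎
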